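\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Net}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title[Depth does not replace viscosity]{Depth does not replace viscosity:\\ Hamilton--Jacobi equations with Barron data}
\author{Claude}
\date{Autonomous unpublished manuscript}

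\begin{document}

\begin{abstract}
E and Wojtowytsch showed that a viscous Hamilton--Jacobi equation with bounded Barron data is solved by a ReLU network with three hidden layers. Their norm bound contains a factor which is exponential in the oscillation of the data. We prove that this factor is optimal up to a universal constant for networks of every depth, and that exponential growth occurs already in dimension four. Without viscosity, the solution can lie outside all tree-like function spaces. This happens at a given time for smooth data in the plane, and at every positive time for Barron data in dimension four.
\end{abstract}

\maketitle

\section{Introduction}

To explain why neural networks can solve a partial differential equation, one would like to know that its solution has moderate norm in a function space generated by such networks. E and Wojtowytsch \cite{EW20c} proposed a regularity theory of this kind in Barron space $\B$ and in the tree-like spaces $\W^L$, which describe ReLU networks with one and with $L$ hidden layers. Their non-linear example is the equation
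\begin{equation}\label{eq HJ}
u_t+|\nabla u|^2=\nu\,\Delta u\quad\text{in }(0,\infty)\times\R^d,\qquad u(0,\cdot)=u_0.
\end{equation}
From the Cole--Hopf formula they obtain, in \cite[Section 2.4]{EW20c}, the dimension-free estimate
\begin{equation}\label{eq EW}
\|u\|_{\W^3}\leq e^{\beta}\,\|u_0\|_\B,\qquad \beta=\frac{\sup u_0-\inf u_0}{\nu}.
\end{equation}
(They take $\nu=1$, and we have restored the viscosity by scaling.) The non-linearity thus costs two additional layers and an exponential factor. We ask whether one cost can be traded for the other: \emph{do deeper networks remove the exponential factor, and does any depth survive the limit $\nu\to0$?}

There are reasons to expect a positive answer. The factor arises because the exponential and the logarithm are represented separately, although the soft minimum which they form is $1$-Lipschitz. The solution is Lipschitz continuous and semiconcave uniformly in $\nu$. In one dimension, neither additional layers nor a factor are needed.

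We show that the answer is nevertheless negative.
\begin{enumerate}
\item The factor $e^\beta$ in \eqref{eq EW} is attained up to a universal constant, even if $\W^3$ is replaced by $\W^L$ with $L$ arbitrarily large (Theorem \ref{thm sharp}).
\item High dimension is not required. The best factor grows exponentially in $\beta$ for every fixed $d\geq4$ and every $L$. For even $d\geq10$ it is at least $c_d\,L^{-2}\beta^{-1}e^{(1/2-4/d)\beta}$ (Theorem \ref{thm fixed}).
\item If $\nu=0$ and $d\geq2$, there is $u_0\in C_c^\infty(\R^d)$ such that $u(1/2,\cdot)$ lies in no tree-like space (Theorem \ref{thm smooth}). So a bound which is uniform in $\nu$ holds at some depth if and only if $d=1$.
\item If $\nu=0$ and $d\geq4$, there is a bounded $u_0\in\B$ such that, for every $t>0$, the function $u(t,\cdot)$ lies in no tree-like space (Theorem \ref{thm all times}).
\end{enumerate}

The main mechanism is that the equation makes copies. We place one complicated function of a variable $y$ in the initial condition, and add a periodic row of narrow wells in the variable $x-y$. The Barron norm is at most the \emph{sum} of the costs of these two parts. The wells act like pinholes, and the solution shows a periodic array of images of the complicated function. We prove that a network of any depth has to pay for the repetition, so that the norm of the solution behaves like the \emph{product} of the two costs.

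After a discussion of the literature and of the function spaces, Section \ref{sec lower} provides the lower bounds for deep networks. Section \ref{sec viscous} treats the viscous equation and Section \ref{sec inviscid} the inviscid one. Two counting estimates are proved in the appendix.

\subsection{Previous work}

Solutions of PDEs with Barron data which lie in no tree-like space are known for the Dirichlet problem. They were found at reentrant corners in \cite[Section 3.2]{EW20c}, and on rectangles and half-spaces by Wojtowytsch \cite{Woj26}. In these examples the solution is not Lipschitz continuous. The structure theorem of \cite{EW20b} excludes curved shocks from Barron space, but says nothing about two or more hidden layers.

Two further restrictions on deep networks of bounded path norm are known. Nakhleh and Nowak \cite{NN26} showed that depth does not enlarge the space in one dimension, so that tree-like functions cannot oscillate much along lines. Moreover, the unit balls have small Rademacher complexity and metric entropy \cite{GRS18,BK19,EW20a,NN26}. On the other hand, already in the plane a second hidden layer lowers the norm needed to approximate Lipschitz functions \cite{Dep26}. Lower bounds for Barron space therefore do not carry over to deeper networks.

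Positive results for Hamilton--Jacobi equations include exact network formulas for special Hamiltonians and data \cite{DLM20}, and solution theories for viscous Bellman equations in spectral Barron spaces \cite{FL25,JW26}.

We know of no earlier lower bound for \eqref{eq HJ} which holds at all depths. None of the restrictions above applies directly to the inviscid equation. Its solutions are Lipschitz continuous. They are semiconcave, and hence Barron functions on every line segment. Finally, the solution operator is a contraction in the uniform norm, so it does not increase metric entropy. Our examples combine a counting argument with the localization estimate of Lemma \ref{lemma local}, or with a focusing of characteristics. The first combination was suggested by Ne\v ciporuk's method for Boolean formulas \cite{Nec66}, in which counting bounds for many restrictions of one function are added up.

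\subsection{Tree-like spaces and a seminorm without biases}\label{sec review}

Let $\sigma(z)=\max\{z,0\}$. As in \cite{EW20a}, weights are measured in $|\cdot|_1$, and Lipschitz constants refer to $|\cdot|_\infty$. Of our theorems, only Theorem \ref{thm sharp} depends on this choice, since the others concern a fixed dimension. The Barron norm is
\[
\|f\|_\B=\inf\left\{\int|a|\,\big(|w|_1+|b|\big)\,\d\pi\ :\ f(x)=\int a\,\sigma(w^Tx+b)\,\d\pi\ \text{ for all }x\in\R^d\right\},
\]
where $\pi$ is a probability measure on the parameters $(a,w,b)$. The space $\B$ is complete and contains $C_c^\infty(\R^d)$, see \cite{EW20b} and \cite[Section 2.2]{Woj26}.

For compact $K\subset\R^d$, the space $\W^0(K)$ consists of the affine functions, with norm $|w|_1+|b|$. The unit ball of $\W^{L+1}(K)$ is the closed convex hull in $C(K)$ of the functions $\pm\sigma(g)$ with $\|g\|_{\W^L(K)}\leq1$. For a finite network, this norm is at most the path norm \cite{EW20a}.

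We prove our lower bounds for a smaller quantity, in which biases are free. Using finite sums, set
\[
\Net_0=\{w^Tx+b:|w|_1\leq1,\ b\in\R\},\qquad
\Net_{L+1}=\Big\{b+\sum_ia_i\,\sigma(g_i):g_i\in\Net_L,\ \sum_i|a_i|\leq1,\ b\in\R\Big\},
\]
and
\[
[f]_{L,K}=\inf\big\{M>0:f/M\text{ is a uniform limit on $K$ of functions in }\Net_L\big\}\in[0,\infty].
\]
We use the following elementary properties.
\begin{enumerate}
\item[(P1)] $[\cdot]_{L,K}$ is a seminorm which vanishes on constants and is lower semicontinuous on $C(K)$. It satisfies $\mathrm{Lip}_K(f)\leq[f]_{L,K}\leq\|f\|_{\W^L(K)}$.
\item[(P2)] $[\sigma(f)]_{L+1,K}\leq[f]_{L,K}$. Since $f=\sigma(f+C)-C$ on $K$ for large $C$, also $[f]_{L+1,K}\leq[f]_{L,K}$.
\item[(P3)] If $\Theta$ is affine and $\Theta(K')\subseteq K$, then $[f\circ \Theta]_{L,K'}\leq\mathrm{Lip}(\Theta)\,[f]_{L,K}$.
\item[(P4)] If $f(K)\subseteq[a,b]$ and $\Phi'\in BV(a,b)$, then Taylor's formula at an endpoint gives
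\[
[\Phi\circ f]_{L+1,K}\leq\big(\min\{|\Phi'(a+)|,|\Phi'(b-)|\}+|\Phi''|((a,b))\big)\,[f]_{L,K}.
\]
\item[(P5)] Every $g\in\Net_L$ is a difference $g_+-g_-$ of convex, piecewise affine, $1$-Lipschitz functions on $\R^d$. Indeed, such differences form a symmetric convex set, and $\sigma(g_+-g_-)=\max\{g_+,g_-\}-g_-$. This decomposition is standard, see e.g.\ \cite{ZNL18}.
\end{enumerate}
The second differences of a convex function are non-negative and telescope. Hence (P5) implies
\begin{equation}\label{eq line}
\sum_{j=1}^{N-1}\Big|f\big(\tfrac{j+1}N\big)-2f\big(\tfrac jN\big)+f\big(\tfrac{j-1}N\big)\Big|\leq\frac4N\,[f]_{L,[0,1]}
\end{equation}
for all $L$ and $N$. This is a form of the one-dimensional result of \cite{NN26}.

\section{Lower bounds for networks of any depth}\label{sec lower}

\subsection{Sign patterns}

Let $k,L\geq1$ and $m\geq2$ be integers. A \emph{pattern} is a map $\eps:\Z^k\to\{-1,1\}$ which is $m$-periodic in each coordinate. A continuous function $f$ \emph{displays} $\eps$ on $K\subset\R^k$ if
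\[
\eps_j\,f(j/m)\geq1\qquad\text{for all $j\in\Z^k$ with }j/m\in K.
\]
We set
\[
\kappa_{L,k}(m)=\max_\eps\ \inf\big\{[f]_{L,[0,1]^k}:f\text{ displays $\eps$ on }[0,1]^k\big\},
\]
and call a maximizing pattern \emph{hardest} for depth $L$.

Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^k)$ with $0\leq\varphi\leq1$ and $\varphi=1$ on $[-\frac14,\frac14]^k$. The \emph{profile} of $\eps$ is the $\Z^k$-periodic function $P_\eps(y)=\sum_j\eps_j\,\varphi(my-j)$. It satisfies $|P_\eps|\leq1$, its derivatives of order $r$ are bounded by $C_{k,r}m^r$, and
\begin{equation}\label{eq profile}
P_\eps(y)=\eps_j\qquad\text{if }y\in\tfrac jm+\Z^k+\big[-\tfrac1{4m},\tfrac1{4m}\big]^k.
\end{equation}

\begin{lemma}\label{lemma counting}
We have $\kappa_{L,k}(m)\geq2m$. Moreover, there are constants $c_k,c_L>0$ such that
\[
\text{\rm(a)}\quad\kappa_{L,k}(m)\geq c_k\,\frac{m^{k/2}}{L\sqrt{\log m}},\qquad\qquad
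\text{\rm(b)}\quad\kappa_{L,2}(m)\geq c_L\,m^{2+4^{-L}}.
\]
\end{lemma}

The first claim is the Lipschitz bound in (P1). Estimates (a) and (b) are counting arguments which do not involve the PDE, and we prove them in the appendix. We have not optimized the exponent in (b). What matters below is that it exceeds $2$.

\subsection{The cost of repetition}

A hyperplane meets only a fraction $O(1/n)$ of the unit cubes in $[0,n]^k$. On a typical cube, most neurons of a shallow network are therefore affine. The neurons of a deep network switch along curved sets, which may meet all cubes. The next lemma shows that the conclusion persists, because a neuron which switches in many cubes has a small gradient in most of them.

\begin{lemma}\label{lemma local}
Let $n\in\N$ and $f\in C([0,n]^k)$. One of the $n^k$ unit lattice cubes $Q\subseteq[0,n]^k$ satisfies
\[
[f]_{L,Q}\leq\frac{288\,k^3L}{n}\,[f]_{L,[0,n]^k}+\osc_{[0,n]^k}f.
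\]
\end{lemma}

\begin{proof}
There are finitely many cubes. By homogeneity and lower semicontinuity, it therefore suffices to prove the estimate for $f\in\Net_L$, with $1$ in place of $[f]_{L,[0,n]^k}$.

\emph{Step 1: Oscillation of gradients.} For piecewise affine $g$, let $\omega_Q(g)$ be the $\ell^1$-diameter of the set of gradients which $g$ takes on open subsets of $Q$. We claim that for all $\ell\geq0$
\begin{equation}\label{eq omega}
\sum_Q\omega_Q(g)\leq M:=36\,k^3n^{k-1}\qquad\text{if }g\in\Net_\ell.
\end{equation}
By (P5), it is enough to prove the bound $M/2$ for a convex, piecewise affine, $1$-Lipschitz function $\phi$.

Let $x$ be the lower corner of $Q$ and $\omega=\omega_Q(\phi)$. Choose gradients $p,p'$ of $\phi$ at points $y,y'\in Q$ such that $|p-p'|_1=\omega$. The function $\phi-p^T(\cdot)$ is $\omega$-Lipschitz on $Q$. Hence, for all $z\in\R^k$,
\[
\phi(x+z)\geq\phi(y)+p^T(x+z-y)\geq\phi(x)+p^Tz-\omega.
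\]
In the same way, $\phi(x-z)\geq\phi(x)-p'^Tz-\omega$. Choose $i$ with $|p_i-p_i'|\geq\omega/k$, and add the two inequalities for $z=\pm3k\,e_i$ with the appropriate sign. Since all second differences of $\phi$ are non-negative, we obtain
\[
\omega_Q(\phi)\leq\sum_{i=1}^k\big(\phi(x+3k\,e_i)-2\phi(x)+\phi(x-3k\,e_i)\big).
\]
Sum the $i$-th term over a row of cubes parallel to $e_i$. The result splits into at most $3k$ telescoping sums, each bounded by $6k$. There are $n^{k-1}$ rows in each of the $k$ directions, which proves \eqref{eq omega}.

\emph{Step 2: Induction over the layers.} Fix a representation of $f$ as an element of $\Net_L$. In the interior of each $Q$, choose a point $x_Q$ near which all of the finitely many functions $g$ and $\sigma(g)$ in this representation are affine. For these functions, set
\[
E_{\ell,Q}(g)=\big[g-\nabla g(x_Q)^T(\cdot)\big]_{\ell,Q}.
\]
This expression is a seminorm in $g$ and vanishes on affine functions. We claim that
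\begin{equation}\label{eq layer}
E_{\ell+1,Q}(\sigma(g))\leq E_{\ell,Q}(g)+2\,\omega_Q(g)+2\,\omega_Q(\sigma(g)).
\end{equation}
If $g$ does not change sign in $Q$, then $\sigma(g)$ equals $g$ or $0$ on $Q$, and \eqref{eq layer} follows from (P2). Otherwise, the gradients of $\sigma(g)$ in $Q$ include both $0$ and a gradient of $g$. It follows that
\[
|\nabla g(x_Q)|_1\leq\omega_Q(g)+\omega_Q(\sigma(g)).
\]
The gradient of $\sigma(g)$ at $x_Q$ is either $0$ or $\nabla g(x_Q)$. Thus
\[
E_{\ell+1,Q}(\sigma(g))\leq[g]_{\ell,Q}+|\nabla g(x_Q)|_1\leq E_{\ell,Q}(g)+2\,|\nabla g(x_Q)|_1,
\]
which proves \eqref{eq layer}. The coefficients of each layer satisfy $\sum|a_i|\leq1$. By induction, \eqref{eq omega} and \eqref{eq layer} give $\sum_QE_{L,Q}(f)\leq4LM$.

\emph{Step 3: The affine part.} Choose $Q$ with $E:=E_{L,Q}(f)\leq144\,k^3L/n$, and let $p=\nabla f(x_Q)$. The oscillation of $p^T(\cdot)$ on $Q$ equals $|p|_1$, so (P1) gives $|p|_1\leq E+\osc_Qf$. Therefore $[f]_{L,Q}\leq E+|p|_1\leq2E+\osc_Qf$.
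\end{proof}

\begin{corollary}\label{cor repeat}
Let $m\geq10$ and let $\eps$ be hardest for depth $L$. If $f$ displays $\eps$ on $[0,n]^k$ and $|f|\leq5$, then
\[
[f]_{L,[0,n]^k}\geq\frac{n\,\kappa_{L,k}(m)}{576\,k^3L}.
\]
\end{corollary}

\begin{proof}
By periodicity and (P3), we have $[f]_{L,Q}\geq\kappa_{L,k}(m)$ on every unit lattice cube. Since $\osc f\leq10\leq\kappa_{L,k}(m)/2$, the claim follows from Lemma \ref{lemma local}.
\end{proof}

\section{The viscous equation}\label{sec viscous}

For $\nu=1$ and bounded Lipschitz data, the solution of \eqref{eq HJ} is
\[
S_tu_0(x)=-\log\E\exp\big(-u_0(x+\sqrt{2t}\,Z)\big),
\]
where $Z$ is a standard Gaussian vector. For general $\nu>0$, it is $\nu S_{\nu t}(u_0/\nu)$. We study the best factor
\[
A_{L,d}(\beta)=\sup\left\{\frac{[S_tu_0]_{L,[0,1]^d}}{\|u_0\|_\B}\ :\ t>0,\ \ 0\neq u_0\in\B,\ \ \osc_{\R^d}u_0\leq\beta\right\}.
\]
It is non-increasing in $L$ and non-decreasing in $\beta$. Adding dummy variables shows that it is non-decreasing in $d$. By (P1) and (P3), lower bounds for $A_{L,d}$ apply also to the $\W^L$-norm of the solution, both at a fixed time and as a function of $(\sqrt t,x)$.

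In this notation, the estimate of E and Wojtowytsch reads
\begin{equation}\label{eq upper}
A_{L,d}(\beta)\leq e^\beta\qquad\text{for }L\geq3.
\end{equation}
We recall their argument. The function $g=\sup u_0-u_0$ takes values in $[0,\beta]$, and all its translates satisfy $[g(\cdot+z)]_{1,[0,1]^d}\leq\|u_0\|_\B$. By (P4), composition with $\exp$ on $[0,\beta]$ costs one layer and a factor $e^\beta$. Averaging over $z$ does not increase the seminorm. Composition with $\log$ on $[1,e^\beta]$ costs one more layer and a factor $1$.

\begin{remark}\label{remark 1d}
In one dimension, $A_{1,1}(\beta)\leq1$. Indeed, $u_x$ solves Burgers' equation, so its total variation does not increase in time \cite{Kru70}. Initially it is at most $\|u_0\|_\B$. Since $u$ is bounded, $u_x$ vanishes at $-\infty$, and (P4) gives $[u(t,\cdot)]_{1,[0,1]}\leq\|u_0\|_\B$. The same holds for $\nu=0$.
\end{remark}

\subsection{Data which copy a pattern}

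For $k\geq1$ and $m\geq10$, set
\[
\Lambda=1000\,k,\qquad\lambda=\Lambda m,\qquad h=\log(\Lambda^2m),\qquad\eta_0=\frac1{16\,m\sqrt h}.
\]
We use triangular wells of depth $h$ and slope $\lambda$ at the integers,
\[
q_n(s)=-\sum_{|l|\leq2n}\sigma\big(h-\lambda|s-l|\big).
\]
The wells are disjoint because $h/\lambda<1/2$, so $-h\leq q_n\leq0$. Each consists of three neurons:
\begin{equation}\label{eq tent}
\sigma(h-\lambda|s|)=\lambda\big(\sigma(s+h/\lambda)-2\sigma(s)+\sigma(s-h/\lambda)\big).
\end{equation}
The depth $h$ is only logarithmic in the resolution $m$. This is the source of the exponential growth.

\begin{lemma}\label{lemma pinhole}
For every pattern $\eps$, there are $n_0\in\N$ and $V\in C_c^\infty(\R^k)$ with $|V|\leq1$ such that the following holds. For $n\geq n_0$ and $0<\eta\leq\eta_0$, let
\[
U^\pm(\xi,y)=\pm V(y)+\sum_{i=1}^kq_n(\xi_i-y_i),\qquad
v^\pm(\xi)=-\log\E\exp\big(-U^\pm(\xi+\eta Z,Y)\big),
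\]
where $Y,Z$ are independent standard Gaussian vectors in $\R^k$. Then $\osc U^\pm\leq kh+2$ and $|v^+-v^-|\leq2$, and $v^+-v^-$ displays $\eps$ on $[0,n]^k$.
\end{lemma}

\begin{proof}
The two bounds follow from $|V|\leq1$ and $-h\leq q_n\leq0$. For the last claim, fix $\xi=j/m\in[0,n]^k$.

We first replace $V$ by the profile $P_\eps$ and $q_n$ by the periodic function $q=q_\infty$, and denote the resulting functions by $\bar v^\pm$. Let $X_i=\xi_i+\eta Z_i-Y_i$, and let $\Q$ be the probability measure whose density is proportional to $\prod_ie^{-q(X_i)}$. Then
\begin{equation}\label{eq ratio}
\eps_j\,(\bar v^+-\bar v^-)(\xi)=\log\frac{\E_\Q\exp(\eps_jP_\eps(Y))}{\E_\Q\exp(-\eps_jP_\eps(Y))}.
\end{equation}
Under $\Q$, the pairs $(Y_i,Z_i)$ are independent. Each has density $e^{-q(X_i)}/\E e^{-q(X_i)}\leq e^h$ with respect to its original law. With $\delta=1/(8m)$, it follows that
\[
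\Q(\eta|Z_i|>\delta)\leq2\,e^h\,e^{-\delta^2/(2\eta^2)}\leq2e^{-h}\leq1/\Lambda.
\]
Under the original law, $X_i$ is Gaussian with variance at least $1$. The Fourier series of its density modulo $1$ shows that this density lies between $1/2$ and $2$. Furthermore,
\[
\int_{|s|\leq1/2}e^{-q}\,\d s\geq\frac{2(e^h-1)}\lambda\geq\Lambda,\qquad
\int_{\delta<|s|\leq1/2}e^{-q}\,\d s\leq1+\frac{2e^{h-\lambda\delta}}\lambda=1+2\Lambda e^{-\Lambda/8}\leq2.
\]
Hence $\Q(\dist(X_i,\Z)>\delta)\leq8/\Lambda$. With $\Q$-probability at least $1-9k/\Lambda>0.99$, we thus have $\dist(Y_i-\xi_i,\Z)\leq2\delta$ for all $i$. In that case $P_\eps(Y)=\eps_j$ by \eqref{eq profile}. So \eqref{eq ratio} is at least
\[
\log\frac{0.99\,e}{e^{-1}+0.01\,e}>\frac32.
\]

Now let $V=\chi P_\eps$, where $0\leq\chi\leq1$ is a smooth cut-off function which equals $1$ on $[-R,R]^k$. Let $n\geq2R$. If $|Y|_\infty,|Z|_\infty\leq R$, then $|X_i|\leq2n$, and the integrands which define $v^\pm$ and $\bar v^\pm$ agree. Both integrands take values in $[e^{-1},e^{kh+1}]$, so
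\[
|v^\pm(\xi)-\bar v^\pm(\xi)|\leq4k\,e^{kh+2}\,e^{-R^2/2}.
\]
This is at most $1/4$ for some $R$ which depends only on $k$ and $m$.
\end{proof}

\subsection{The optimal dimension-free factor}

An average of many coordinates has $\ell^1$-weight one, but is hardly affected by diffusion. In high dimension, we can therefore make $\eta$ small at no cost.

\begin{theorem}\label{thm sharp}
There is a universal constant $c>0$ such that
\[
c\,e^\beta\leq\sup_{d}A_{L,d}(\beta)\leq e^\beta\qquad\text{for all }L\geq3\text{ and }\beta\geq20.
\]
For each $\beta$, a single initial condition gives the lower bound at time $t=1/2$ for all $L$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq upper}. For the lower bound, take $k=1$ and let $m$ be the largest even integer with $\log(10^6m)+2\leq\beta$. Then $m\geq\frac12\,10^{-6}e^{\beta-2}\geq10$. We apply Lemma \ref{lemma pinhole} to the pattern $\eps_j=(-1)^j$.

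Given $n\geq n_0$, choose $D$ so large that $\eta:=n/\sqrt D\leq\eta_0$. On $\R^D\times\R$, define
\[
u_0^\pm(x,y)=U^\pm\Big(\frac nD\sum_{i=1}^Dx_i,\ y\Big).
\]
These functions have oscillation at most $\beta$. Each neuron in the wells has $|w|_1=n+1$ and $|b|\leq2n+1$. By \eqref{eq tent},
\[
\|u_0^\pm\|_\B\leq\|V\|_\B+(4n+1)\cdot4\lambda\cdot(3n+2)\leq\|V\|_\B+100\,\lambda n^2.
\]
Along the diagonal, we have $S_{1/2}u_0^\pm(\tau,\dots,\tau,0)=v^\pm(n\tau)$. Let $N=nm$. At the points $\tau=j/N$ in $[0,1]$, the values of $(v^+-v^-)(n\tau)$ are alternately $\geq1$ and $\leq-1$. Every second difference therefore has modulus at least $4$. By \eqref{eq line} and (P3),
\[
[S_{1/2}u_0^+]_{L,[0,1]^{D+1}}+[S_{1/2}u_0^-]_{L,[0,1]^{D+1}}\geq N(N-1)\geq\frac{n^2m^2}2
\]
for every $L$. Both terms are non-increasing in $L$, so one of them is at least $n^2m^2/4$ for all $L$.

Since $V$ does not depend on $n$, we may assume that $\|V\|_\B\leq100\,\lambda n^2$. The quotient in the definition of $A_{L,D+1}(\beta)$ is then at least $m^2/(800\lambda)=m/(8\cdot10^5)\geq c\,e^\beta$.
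\end{proof}

\subsection{Exponential growth in a fixed dimension}

In a fixed dimension, we make $\eta$ small by stretching the variable $x$. This loses a factor of about $m$, which is exactly what the alternating pattern gained. We therefore need patterns whose cost grows faster than $m^2$.

\begin{theorem}\label{thm fixed}
\begin{enumerate}
\item There is $\beta_0$ such that for all $d\geq4$, $L\geq1$ and $\beta\geq\beta_0$,
\[
A_{L,d}(\beta)\geq c_L\exp\big(4^{-L-1}\beta\big).
\]
\item For $k\geq5$, there is $\beta_k$ such that for all $d\geq2k$, $L\geq1$ and $\beta\geq\beta_k$,
\[
A_{L,d}(\beta)\geq\frac{c_k}{L^2\beta}\,\exp\left(\Big(\frac12-\frac2k\Big)\beta\right).
\]
\end{enumerate}
Here $c_L>0$ depends only on $L$, and $c_k>0$ only on $k$.
\end{theorem}

\begin{proof}
Let $k\geq2$ and $m=\lfloor\Lambda^{-2}e^{(\beta-2)/k}\rfloor$, so that $kh+2\leq\beta$. Assume that $\beta$ is so large that $m\geq10$. We apply Lemma \ref{lemma pinhole} with $\eta=\eta_0$ to a pattern which is hardest for depth $L$. Set
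\[
\mu=\frac n\eta,\qquad t=\frac1{2\mu^2},\qquad u_0^\pm(x,y)=U^\pm(nx,\mu y)\quad\text{for }(x,y)\in\R^k\times\R^k.
\]
Since $\mu\geq n$, \eqref{eq tent} gives
\[
\|u_0^\pm\|_\B\leq\mu\|V\|_\B+k(4n+1)\cdot4\lambda\cdot(\mu+3n+1)\leq\mu\,\big(\|V\|_\B+100\,k\lambda n\big).
\]
By the choice of $t$, we have $S_tu_0^\pm(x,0)=v^\pm(nx)$. Property (P3) and Corollary \ref{cor repeat} yield
\[
[S_tu_0^+]_{L,[0,1]^{2k}}+[S_tu_0^-]_{L,[0,1]^{2k}}\geq n\,[v^+-v^-]_{L,[0,n]^k}\geq\frac{n^2\,\kappa_{L,k}(m)}{576\,k^3L}.
\]
We divide the two estimates and let $n\to\infty$. The contribution of $V$ disappears, and we find
\[
A_{L,2k}(\beta)\geq c_k\,\frac{\eta\,\kappa_{L,k}(m)}{L\,\lambda}\geq c_k'\,\frac{\kappa_{L,k}(m)}{L\,m^2\sqrt\beta}.
\]
The number $m$ is comparable to $e^{\beta/k}$, with constants depending on $k$. The first claim follows from Lemma \ref{lemma counting}(b) with $k=2$, and the second from Lemma \ref{lemma counting}(a).
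\end{proof}

In dimension ten, the factor thus remains exponential even if the depth grows like $e^{o(\beta)}$.

\begin{remark}
The two theorems are not specific to exact representation. Suppose that $\tilde u^\pm$ differ from $S_tu_0^\pm$ by at most $1/4$ on the unit cube. After the same restriction and rescaling, $2(\tilde u^+-\tilde u^-)$ displays the pattern and is bounded by $5$. So, for one of the two signs, every uniform approximation of accuracy $1/4$ obeys the same lower bound with half the constant.
\end{remark}

\section{On the role of viscosity}\label{sec inviscid}

For $\nu=0$, the viscosity solution of \eqref{eq HJ} is given by the Hopf--Lax formula
\[
S_t^0u_0(x)=\min_{y\in\R^d}\left(u_0(y)+\frac{|x-y|_2^2}{4t}\right).
\]
For bounded Lipschitz data, Laplace's method shows that $\nu S_{\nu t}(u_0/\nu)\to S^0_tu_0$ uniformly as $\nu\to0$.

\subsection{A counterexample with smooth data}

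When characteristics focus, a very small perturbation of the data can determine the local shape of the solution. We use this effect to insert hardest patterns at a sequence of scales.

\begin{theorem}\label{thm smooth}
Let $d\geq2$. There is $u_0\in C_c^\infty(\R^d)$ such that $[S^0_{1/2}u_0]_{L,[0,r]^d}=\infty$ for all $L\geq1$ and $r>0$. In particular, the solution at time $1/2$ is not a tree-like function in any neighbourhood of the origin.
\end{theorem}

\begin{proof}
With $\phi(y)=u_0(y)+|y|_2^2/2$, we have
\[
S^0_{1/2}u_0(x)=\tfrac12|x|_2^2-\phi^*(x),\qquad\phi^*(x)=\max_y\big(x^Ty-\phi(y)\big).
\]
The quadratic term has finite seminorm on compact sets, so it suffices to consider $\phi^*$. Write $Q=[0,1]^d$.

\emph{Step 1: Expensive convex functions.} Let $C\subset\R^d$ be a closed cube. We claim that for all $L$ and $M$ there is a smooth $W\geq0$ such that
\[
g_W(x):=\max_{y\in C}\big(x^Ty-W(y)\big)\qquad\text{satisfies}\qquad[g_W]_{L,Q}>M.
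\]
Let $\eps$ be a hardest planar pattern for depth $L$, and set $\theta(x)=m^{-2}P_\eps(x_1,x_2)$. The first and second derivatives of $\theta$ are bounded independently of $m$. Let $y_0$ be the centre of $C$. There are then $c_1,c_2>0$, independent of $m$, such that
\[
g(x)=y_0^Tx+c_1|x|_2^2+c_2\,\theta(x)
\]
is convex and $\nabla g(Q)\subseteq C$. By Lemma \ref{lemma counting}(b), $[\theta]_{L,Q}\geq m^{-2}\kappa_{L,2}(m)\to\infty$. So $[g]_{L,Q}>M$ for large $m$.

Let $W(y)=\max_{x\in Q}(x^Ty-g(x))$. For $x\in Q$, we have $x^Ty-W(y)\leq g(x)$, with equality at $y=\nabla g(x)$. Hence $g_W=g$ on $Q$. The map $W\mapsto g_W$ is a contraction in the uniform norm, and the condition $[g_W]_{L,Q}>M$ is open by (P1). We may thus replace $W$ on $C$ by a smooth function. After adding a constant and cutting off outside $C$, we also have $W\geq0$.

\emph{Step 2: A sequence of foci.} For $j\geq1$, let $I_j=[4^{-j},2\cdot4^{-j}]$ and $C_j=I_j^d$. Choose $\psi\in C^\infty(\R)$ with $\psi(0)=\psi'(0)=0$ and $0\leq\psi''\leq1$, such that $\psi''$ vanishes exactly on the closed set $\{0\}\cup\bigcup_jI_j$.

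The function $\Psi(y)=\sum_i\psi(y_i)$ is convex and satisfies $\Psi(y)\leq|y|_2^2/2$. On $C_j$ it has a constant gradient $x_j\in(0,4^{-j}]^d$, and $C_j$ is exactly the set of maximizers of $x_j^Ty-\Psi(y)$. Let $0\leq\chi\leq1$ be a smooth cut-off function which equals $1$ on $[-1,1]^d$, and set
\[
\phi_0(y)=\chi(y)\,\Psi(y)+(1-\chi(y))\,\tfrac12|y|_2^2.
\]
Then $\phi_0\geq\Psi$, with equality on $[-1,1]^d$.

\emph{Step 3: Perturbation.} Take $W_j\geq0$ from Step 1 with $C=C_j$ and $L=M=j$. We may assume that $W_j$ is supported in $[-1,1]^d$ and vanishes on $C_i$ for $i\neq j$. We define $\phi_j=\phi_{j-1}+\tau_jW_j$, and choose $\tau_j>0$ inductively.

We have $\phi_{j-1}\geq\Psi$, with equality on $C_j$. Hence $G(y)=\phi_{j-1}(y)-x_j^Ty+\phi_{j-1}^*(x_j)$ is non-negative, grows quadratically, and vanishes exactly on $C_j$. As $\tau\downarrow0$, the function
\[
\frac{(\phi_{j-1}+\tau W_j)^*(x_j+\tau x)-\phi_{j-1}^*(x_j)}{\tau}=\max_y\Big(x^Ty-W_j(y)-\frac{G(y)}\tau\Big)
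\]
therefore decreases to $g_{W_j}(x)$. By Dini's theorem, the convergence is uniform on $Q$. By (P1) and (P3), every sufficiently small $\tau_j\leq4^{-j}$ gives
\begin{equation}\label{eq focus}
[\phi_j^*]_{j,[0,2^{-j}]^d}>j.
\end{equation}
Once $\tau_j$ is fixed, there is $r_j>0$ such that \eqref{eq focus} holds for all functions within uniform distance $r_j$ of $\phi_j^*$. In choosing $\tau_j$, we additionally require that
\[
\|\tau_jW_j\|_{C^j}\leq2^{-j}\min\{1,r_1,\dots,r_{j-1}\}.
\]
Then $\phi=\lim_j\phi_j$ is smooth, and $u_0=\phi-|\cdot|_2^2/2$ has compact support. Moreover $\|\phi^*-\phi_j^*\|_\infty\leq\|\phi-\phi_j\|_\infty\leq r_j$. So $\phi^*$ satisfies \eqref{eq focus} for every $j$, and the theorem follows from (P2) and (P3).
\end{proof}

\begin{corollary}
For every $L\geq1$, the function $A_{L,d}$ is bounded if and only if $d=1$.
\end{corollary}

\begin{proof}
The case $d=1$ is Remark \ref{remark 1d}. Suppose that $d\geq2$ and $A_{L,d}\leq M$. Then the viscous solutions with the data of Theorem \ref{thm smooth} have seminorm at most $M\|u_0\|_\B$ for all $\nu>0$. By lower semicontinuity, so does their limit, which is a contradiction.
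\end{proof}

\subsection{A counterexample for all positive times}

Focusing occurs at one prescribed time, so one might hope that the loss of regularity is exceptional. The copying mechanism shows that it is not.

\begin{theorem}\label{thm all times}
Let $d\geq4$. There is a bounded $u_0\in\B$ such that $[S_t^0u_0]_{L,[0,1]^d}=\infty$ for all $t>0$ and all $L\geq1$.
\end{theorem}

\begin{proof}
We may assume that $d=4$, and we write points as $(x,y)\in\R^2\times\R^2$. For each $T\in\N$, we construct a small function $g_T\geq0$ whose solution is expensive at depth $T$ for all $t\in[1/T,T]$.

\emph{Step 1: Copying.} Let $m\geq16T$, and let $\eps$ be a hardest planar pattern for depth $T$. There is a universal constant $C_0$ with $|\partial_iP_\eps|\leq C_0m$. Let $V=\chi\,(1+P_\eps)$, where $0\leq\chi\leq1$ is smooth, equals $1$ on $[-2,2]^2$ and is supported in $[-3,3]^2$. Then $0\leq V\leq2$. For $n\in\N$, we now use the parameters
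\[
\lambda=C_0+T,\qquad\eta=(8T\lambda m)^{-1/2},\qquad q(s)=\lambda\,\dist(s,\Z)\,1_{\{|s|\leq n+3\}}.
\]
Fix $t\in[1/T,T]$. For $a\in\{0,1/m\}$, define
\begin{gather*}
U_a(\xi,y)=a\,V(y)+q(\xi_1-y_1)+q(\xi_2-y_2),\\
v_a(\xi)=\min_{y,z\in\R^2}\Big(U_a(\xi+\eta z,y)+\frac{|y|_2^2+|z|_2^2}{4t}\Big).
\end{gather*}
Let $\xi\in[0,n]^2$, and let $(y,z)$ be a minimizer. We compare with the competitor $(\bar y,0)$, where $\bar y\in[-\frac12,\frac12]^2$ and $\xi-\bar y\in\Z^2$. This gives
\begin{equation}\label{eq near}
|y|_2^2+|z|_2^2\leq\frac{8t}m+\frac12\leq1.
\end{equation}
In particular, $s_i=\xi_i+\eta z_i-y_i$ satisfies $|s_i|\leq n+2$.

If $s_i\notin\Z$, a small change of $y_i$ decreases $q(s_i)$ at rate $\lambda$. It increases the other terms at rate at most $C_0+T/2<\lambda$. Therefore $s_i\in\Z$. Moving $z_i$ towards $0$ shows similarly that $|z_i|/(2t)\leq\lambda\eta$. Together,
\[
\dist(y_i-\xi_i,\Z)\leq\eta|z_i|\leq2T\lambda\eta^2=\frac1{4m}.
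\]
If $\xi=j/m$, then \eqref{eq profile} gives $V(y)=1+\eps_j$ at every minimizer, for both values of $a$. We use the minimizer of each problem as a competitor in the other and find $v_{1/m}(\xi)-v_0(\xi)=(1+\eps_j)/m$. Thus
\[
f=m\,(v_{1/m}-v_0)-1
\]
displays $\eps$ on $[0,n]^2$. Also $|f|\leq1$, because $0\leq V\leq2$.

Since $s_i\in\Z$ at minimizers, $v_0$ is explicit on $[0,n]^2$:
\[
v_0(\xi)=\frac{\dist(\xi_1,\Z)^2+\dist(\xi_2,\Z)^2}{4t\,(1+\eta^2)}.
\]
By (P4), $[v_0]_{1,[0,n]^2}\leq2nT$. Corollary \ref{cor repeat} now gives
\begin{equation}\label{eq v}
[v_{1/m}]_{T,[0,n]^2}\geq n\left(\frac{\kappa_{T,2}(m)}{4608\,Tm}-2T\right).
\end{equation}

\emph{Step 2: Rescaling.} Let $\mu=n/\eta$ and $y_T=(2^{-T},2^{-T})$, and set
\[
g_T(x,y)=\mu^{-2}\,U_{1/m}\big(nx,\mu(y-y_T)\big).
\]
Substituting the point $(x+z/\mu,\,y_T+y/\mu)$ in the Hopf--Lax formula, we obtain $S^0_tg_T(x,y_T)=\mu^{-2}v_{1/m}(nx)$. By (P3) and \eqref{eq v},
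\begin{equation}\label{eq gT}
\big[S_t^0g_T(\cdot,y_T)\big]_{T,[0,1]^2}\geq\frac1{8T\lambda}\left(\frac{\kappa_{T,2}(m)}{4608\,Tm^2}-\frac{2T}m\right)\qquad\text{for all }t\in[1/T,T].
\end{equation}
The right hand side does not depend on $n$. By Lemma \ref{lemma counting}(b), it tends to infinity with $m$.

The function $q$ consists of $4n+13$ neurons, with coefficients of modulus at most $2\lambda$. After the change of variables, each has $|w|_1+|b|\leq7\mu$. Hence, with a universal constant $C$,
\[
\|g_T\|_\B\leq\frac{2\,\|V\|_\B}\mu+C\lambda\eta,\qquad0\leq g_T\leq\frac{2+\lambda}{\mu^2}.
\]
We choose first $m$ and then $n$ so large that the right hand side of \eqref{eq gT} is at least $T$, and
\[
\eta\leq2^{-T}/100,\qquad\|g_T\|_\B+\|g_T\|_\infty\leq2^{-T}.
\]

\emph{Step 3: Superposition.} The sum $u_0=\sum_Tg_T$ is a bounded Barron function. The supports of $V$ and $q$ show that
\begin{equation}\label{eq support}
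g_T(x,y)=0\qquad\text{if }|x|_\infty\leq2\text{ and }|y_i-2^{-T}|>0.06\cdot2^{-T}\text{ for }i=1,2.
\end{equation}
Indeed, in this case $\mu|y_i-2^{-T}|>6n$, and both arguments of $q$ exceed $4n\geq n+3$ in modulus.

Let $x\in[0,1]^2$ and $t\in[1/T,T]$. By \eqref{eq near}, the minimum which defines $S^0_tg_T(x,y_T)$ is attained within distance $1/\mu\leq0.01\cdot2^{-T}$ of $(x,y_T)$. By \eqref{eq support}, all $g_{T'}$ with $T'\neq T$ vanish at that point. Since $u_0\geq g_T$ everywhere, we conclude that
\[
S_t^0u_0(x,y_T)=S_t^0g_T(x,y_T).
\]
Hence $[S_t^0u_0]_{L,[0,1]^4}\geq T$ for every integer $T\geq\max\{L,t,1/t\}$.
\end{proof}

\subsection{Scope of the counterexamples}

Our results concern the size of the weights, as measured by the path norm. They do not bound the number of parameters. They concern the uniform topology, and they are detected on lower-dimensional slices, so we make no claim about approximation in $L^2$ of Lebesgue measure.

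The quantity $A_{L,d}(\beta)$ is the best constant in an estimate which, like \eqref{eq EW}, is linear in $\|u_0\|_\B$ and uniform in time. The data in Section \ref{sec viscous} have a Barron norm which is itself at least exponential in $\beta$, and Theorem \ref{thm fixed} uses short times. We do not know whether deep networks can improve on \eqref{eq EW} when $\|u_0\|_\B$ is polynomial in $\beta$.

Two quantitative questions also remain. If weights are measured in the Euclidean norm, then \eqref{eq upper} and Theorem \ref{thm fixed} place the dimension-free exponential rate between $1/2$ and $1$, and we do not know its value. In dimensions two and three, we have shown that $A_{L,d}$ is unbounded, but not that it grows exponentially.

\appendix
\section{Proofs of the counting estimates}

All functions in this appendix are restricted to $[0,1]^k$. Let $\F_L=\{g\in\Net_L:g(0)=0\}$. Its elements are bounded by $1$. The function $\sigma_b(z)=\sigma(z+b)-\sigma(b)$ is $1$-Lipschitz in $z$ and in $b$. On $[-1,1]$, it equals $\sigma_{1}$ if $b\geq1$ and $\sigma_{-1}$ if $b\leq-1$. Hence
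\begin{equation}\label{eq hull}
\F_{L+1}=\operatorname{conv}\G_L,\qquad\G_L=\{\pm\sigma_b\circ g:g\in\F_L,\ |b|\leq1\}.
\end{equation}
Let $M>\kappa_{L,k}(m)$. Every pattern $\eps$ is displayed by some $f_\eps$ with $[f_\eps]_{L,[0,1]^k}<M$. If $\eps$ is not constant, then $f_\eps$ has a zero in the cube, and therefore
\begin{equation}\label{eq normal}
f_\eps/M\in[-1,1]+\overline{\F_L}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lemma counting}(a)]
This is a variant with free biases of the Rademacher bounds in \cite{GRS18,BK19}. Let $N=m^k$, and let $\eps_j$ be independent random signs for $j\in\{0,\dots,m-1\}^k$. Set
\[
R_L=\E\sup_{g\in\F_L}\sum_j\eps_j\,g(j/m).
\]
Then $R_0\leq k\sqrt N$. By \eqref{eq hull}, the supremum for $R_{L+1}$ can be taken over $\G_L$. Restricting $b$ to multiples of $1/N$ changes it by at most $1$, and leaves $4N+2$ choices for $b$ and the sign.

For each choice, the supremum over $g\in\F_L$ has expectation at most $R_L$, by the contraction lemma \cite[Lemma 26.9]{SB14}. It changes by at most $2$ if one $\eps_j$ is flipped. By the bounded differences inequality, it is sub-Gaussian about its mean with variance factor $N$. The maximal inequality for sub-Gaussian variables \cite{BLM13} gives
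\[
R_{L+1}\leq R_L+1+\sqrt{2N\log(4N+2)}.
\]
Thus $R_L\leq C_kL\sqrt{N\log m}$ for $L\geq1$. By \eqref{eq normal}, every non-constant pattern satisfies
\[
N\leq M\Big(\sup_{g\in\F_L}\sum_j\eps_j\,g(j/m)+\Big|\sum_j\eps_j\Big|\Big).
\]
The constant patterns satisfy this as well, since $M\geq1$. Taking expectations gives $N\leq M(R_L+\sqrt N)$, which is the claim.
\end{proof}

For the second estimate, we use a covering theorem. A set $I$ of coordinates is \emph{$\tau$-shattered} by $\mathcal T\subseteq[-1,1]^n$ if there is $r\in\R^I$ with the following property: for all signs $(\zeta_i)_{i\in I}$, some $z\in\mathcal T$ satisfies $\zeta_i(z_i-r_i)\geq\tau$ for all $i\in I$. Suppose that $0<\tau<1$ and that no set of more than $v$ coordinates is $\tau/4$-shattered. Then $\mathcal T$ can be covered by
\begin{equation}\label{eq ABCH}
\exp\big(C\,(1+v)\log^2(2n/\tau)\big)
\end{equation}
balls of radius $\tau$ in $|\cdot|_\infty$, where $C$ is universal. See \cite{ABCH97} or \cite[Theorem 12.8]{AB99}. We bound $v$ by a Rademacher average, as in \cite{SST10}.

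\begin{proof}[Proof of Lemma \ref{lemma counting}(b)]
Let $k=2$, and let $H_L(\delta)$ be the logarithm of the $\delta$-covering number of $\F_L$ in the uniform norm. Call $\alpha$ \emph{admissible for $L$} if $H_L(\delta)\leq C\delta^{-\alpha}$ for $0<\delta<1$. Here and below, constants may depend on $L$ and $\alpha$. We show that if $\alpha\in(0,1)$ is admissible for $L$, then every $\alpha'>4/(5-\alpha)$ is admissible for $L+1$.

\emph{Step 1: Second differences.} For $N\geq2$, let $D_Nf$ be the vector of all differences
\[
f(x+e_i/N)-2f(x)+f(x-e_i/N),\qquad i=1,2,
\]
whose three points lie in the grid $N^{-1}\Z^2\cap[0,1]^2$. It has at most $2N^2$ entries. We apply the Lipschitz bound, and \eqref{eq line} on each of the $2(N+1)$ grid lines. This gives
\[
|D_Nf|_\infty\leq2/N,\qquad|D_Nf|_1\leq12\qquad\text{for }f\in\F_{L+1}.
\]
For $f,f'\in\G_L$, it follows that
\[
|D_Nf|_2^2\leq24/N,\qquad|D_N(f-f')|_2^2\leq96\,\|f-f'\|_\infty.
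\]
The $\delta$-entropy of $\G_L$ is at most $H_L(\delta/2)+\log(C/\delta)\leq C\delta^{-\alpha}$. So the Euclidean $r$-entropy of $D_N\G_L$ is at most $Cr^{-2\alpha}$. Let $\zeta$ be a vector of independent random signs. By \eqref{eq hull} and Dudley's entropy integral \cite[Chapter 13]{BLM13},
\begin{equation}\label{eq dudley}
\E\sup_{f\in\F_{L+1}}\zeta^TD_Nf=\E\sup_{f\in\G_L}\zeta^TD_Nf\leq C\int_0^{2\sqrt{24/N}}r^{-\alpha}\,\d r\leq CN^{-(1-\alpha)/2}.
\end{equation}

\emph{Step 2: Covering one scale.} Suppose that $D_N\F_{L+1}$ $\tau/4$-shatters a set $I$. We may choose $f$ in \eqref{eq dudley} as a function of $(\zeta_i)_{i\in I}$ alone. This shows that the left hand side is at least $\tau|I|/4$. Therefore
\[
|I|\leq\min\big\{2N^2,\ C\tau^{-1}N^{-(1-\alpha)/2}\big\}\leq C\,\tau^{-4/(5-\alpha)}.
\]

\emph{Step 3: Combining the scales.} Let $\tau=2^{-J}$, and apply \eqref{eq ABCH} for $N=2,4,\dots,2^J$. We can partition $\F_{L+1}$ into at most
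\[
\exp\big(CJ^3\,\tau^{-4/(5-\alpha)}\big)
\]
classes, within each of which the four corner values and all entries of these vectors $D_Nf$ vary by at most $2\tau$.

Let $f$ be the difference of two functions in one class, and let $M_N$ be the maximum of $|f|$ on the grid of mesh $1/N$. Consider a point in the grid of mesh $1/(2N)$. If it has one odd index, it is the midpoint of two points of the coarser grid. If it has two odd indices, it is the midpoint of two points with one odd index. In both cases the segment is parallel to an axis. Hence $M_{2N}\leq M_N+|D_{2N}f|_\infty$, and $M_{2^J}\leq2(J+1)\tau$. Since $f$ is $2$-Lipschitz, we get $\|f\|_\infty\leq2(J+2)\tau$. This holds for all $J$, so every $\alpha'>4/(5-\alpha)$ is admissible for $L+1$.

\emph{Step 4: Counting.} The class $\F_0$ is two-dimensional, so every $\alpha>0$ is admissible for $L=0$. Iterating the map $\alpha\mapsto4/(5-\alpha)$ shows that every
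\[
\alpha>\alpha_L:=\frac{4^{L+1}-4}{4^{L+1}-1}
\]
is admissible for $L$. For $L\geq1$ we have $2/\alpha_L=2+\frac3{2(4^L-1)}$, so we may take $\alpha=2/(2+4^{-L})$.

The $2^{m^2}-2$ functions in \eqref{eq normal} have mutual distance at least $2/M$. Consequently,
\[
\log\big(2^{m^2}-2\big)\leq H_L\big(1/(4M)\big)+\log(CM)\leq CM^\alpha,
\]
and thus $M\geq c_L\,m^{2+4^{-L}}$.
\end{proof}

\end{document}
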